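# Largest Safe Steps and the Speed Limit of Safe Gaussian Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the variance of a Gaussian policy is the simplest way for a policy gradient agent to explore. On a real system, this must be done within a budget of tolerable loss. Existing guarantees derive sufficient step sizes from a quadratic bound on performance. We determine the optimal ones. Given the exact performance and gradient, we find the exact set of safe variance updates. These updates can vanish like the square root of the budget, a limitation that rules based on trajectories escape. We then require safety over a whole run in which performance is only observed through sampled episodes. With normalized budget $b$, discount factor $\gamma$ and confidence $1-\delta$, multiplying the standard deviation by $e^L$ takes $\Theta\big(L\log(1/\delta)/(b^2\sqrt{1-\gamma})\big)$ episodes in the worst case. In tasks that turn out to contain no penalties, the optimal cost is nearly linear in $1/b$. We find this cost with its exact leading constant, uniformly in $\gamma$.

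**Keywords:** Reinforcement Learning, Policy Gradient, Safe Exploration, Minimax Bounds

## 1. Introduction

Policy gradient (PG) methods improve a parametric controller by trial and error. In continuous control the trials usually come from Gaussian noise added to the actions. Too little noise may leave the goal undiscovered, while too much may be costly on a physical plant. Safe PG methods limit such costs by allowing only updates that come with a performance guarantee (Kakade and Langford, 2002; Pirotta et al., 2013; Papini et al., 2017).

Papini et al. (2018) extended these guarantees to the variance. Let $R$ bound the rewards. Their Theorems 3 and 5 rest on the following estimate: changing the log standard deviation by $\Delta$ improves performance by at least $g\Delta-d\Delta^2$, where $g$ is the gradient. Higher-order terms are neglected, and $d\ge\gamma R/(1-\gamma)^3$ grows with the volume of the action space. Later work removed the neglected terms and the volume (Papini et al., 2020, 2022). The best constant we know in the literature is $d=2R/(1-\gamma)^2$, which follows from the smoothness bound of Yuan et al. (2022). These results are sufficient conditions for one update. To chain updates, Papini et al. (2018) track a budget whose estimation error is left out of the analysis. The results do not say how large a safe update can be, or how fast any safe algorithm can increase exploration.

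We answer both questions, with matching upper and lower bounds.

- **Exact gradients.** We compute the exact worst-case improvement of every step (Theorem 2) and the smallest valid $d$ (Theorem 3). At zero gradient, even the best such rule may be confined to steps of order $\sqrt b$, where $b$ is the normalized budget.
- **One batch.** After about $b^{-q}$ episodes without reward, the largest safe step converges to an explicit $\Delta_q\approx\sqrt{(q-1)(1-\gamma)}$ as $b\to0$ (Theorem 5). This exceeds every gradient-based step by an unbounded factor.
- **A whole run.** We find the minimax number of episodes needed to raise the variance safely. It is determined up to absolute constants in general (Theorem 7), and up to a factor $1+o(1)$ in tasks without penalties (Theorem 8, our main result).

Several of our tools come from elsewhere. Theorems 2 and 3 adapt the Neyman–Pearson approach of randomized smoothing (Cohen et al., 2019), in particular its versions with derivatives (Mohapatra et al., 2020; Levine et al., 2020) and for sequential decisions (Kumar et al., 2022). Those works treat shifts of the input. Testing candidate policies by importance sampling is standard (Precup et al., 2000; Thomas et al., 2015; Metelli et al., 2018), and the upper bound in Theorem 7 is a direct use of it. Trade-offs between horizon and policy overlap, like the one in Theorem 5, arise in off-policy evaluation (Kallus and Uehara, 2022; Hu and Wager, 2023). Our sequential lower bounds use a change of measure familiar from bandits (Kaufmann et al., 2016). Conservative exploration (Wu et al., 2016; Garcelon et al., 2020) studies a related constraint on cumulative reward in finite problems.

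Section 2 fixes notation. Section 3 treats a single update and Section 4 a whole run. Section 5 gives algorithms that attain the optimal rates. All proofs are in Appendix A.

## 2. Preliminaries

In this section, we describe the model and the likelihood ratios used throughout.

We consider Markov decision processes (MDPs) with continuous states, real actions and discount factor $\gamma\in(0,1)$. Any clipping of actions is part of the environment. Given $(s_h,a_h)$, the environment draws the next state together with a reward $r_h\in[-R,R]$. The learner knows $R$ and $\gamma$, and "every MDP" means every MDP with these two constants. The policy is

$$a_h=\boldsymbol v^T\boldsymbol\phi(s_h)+e^w\xi_h,\qquad \xi_h\sim\mathcal N(0,1)\ \text{i.i.d.}$$

As in the variance updates of Papini et al. (2018), $\boldsymbol v$ is held fixed. The performance is $J(w)=\mathbb E_w\sum_{h\ge0}\gamma^hr_h$. An episode reveals one whole trajectory. All safety guarantees also hold for finite episodes, by setting later rewards to zero.

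Define

$$X_h=\sum_{i=0}^h\xi_i^2,\qquad S_h=X_h-(h+1),\qquad W_h(\Delta)=\exp\Big(-(h+1)\Delta+\tfrac12(1-e^{-2\Delta})X_h\Big).$$

Then $W_h(\Delta)$ is the density, under $w+\Delta$ relative to $w$, of the history up to and including $r_h$. Therefore

$$J(w+\Delta)=\sum_{h\ge0}\gamma^h\,\mathbb E_w[W_h(\Delta)\,r_h].\tag{1}$$

In every MDP, $X_h\sim\chi^2_{h+1}$. For $p>1$, a Gaussian integral gives

$$\mathbb E\,W_0(\Delta)^p=\big(p\,e^{2(p-1)\Delta}-(p-1)e^{2p\Delta}\big)^{-1/2},\tag{2}$$

with the value $+\infty$ if the bracket is not positive. For a budget $B>0$, the *normalized budget* is $b=(1-\gamma)B/R$. We assume $b<1$.

## 3. Safe Updates

In this section, we characterize the safe steps for a single update $w\leftarrow w+\Delta$. Since $w$ is a scalar, this covers both the greedy and the exploratory update of Papini et al. (2018). We use their notion of safety, which goes back to Thomas et al. (2015).

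**Definition 1** *A rule for choosing $\Delta$ is $\delta$-safe for requirement $C$ if, in every MDP, $J(w+\Delta)-J(w)\ge C$ with probability at least $1-\delta$.*

Suppose first that the rule is given the exact performance and gradient.

**Theorem 2** *Suppose that some MDP has $J(w)=j$ and $\nabla_wJ(w)=g$. For every $\Delta\in\mathbb R$, the minimum of $J(w+\Delta)-J(w)$ over all such MDPs is*

$$\Phi(j,g,\Delta)=\sup_{\lambda_0,\lambda_1\in\mathbb R}\Big\{\lambda_0j+\lambda_1g-R\sum_{h\ge0}\gamma^h\,\mathbb E\big|W_h(\Delta)-1-\lambda_0-\lambda_1S_h\big|\Big\}.$$

*Hence $(j,g)$ guarantees requirement $C$ exactly for the steps with $\Phi(j,g,\Delta)\ge C$.*

Computing $\Phi$ is a concave problem in two variables, and every choice of $(\lambda_0,\lambda_1)$ gives a valid bound. The best quadratic bound is also explicit.

**Theorem 3** *The smallest $d$ such that $J(w+\Delta)-J(w)\ge\Delta\nabla_wJ(w)-d\Delta^2$ for every MDP and every $\Delta$ is*

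$$d^*=\frac R2\sum_{h\ge0}\gamma^h\,\mathbb E|S_h^2-2X_h|\ \le\ \frac{\kappa R}{(1-\gamma)^2},\qquad\kappa=\sqrt{\frac8{\pi e}}\simeq0.968.$$

*The ratio of the two sides tends to one as $\gamma\to1$.*

In particular, if $g^2\ge4d^*C$, every step with $|2d^*\Delta-g|\le\sqrt{g^2-4d^*C}$ meets requirement $C$.

Exploration matters most on a plateau, where the gradient is zero and the step is paid for by the budget, so that $C=-B$. There, no rule based on $(j,g)$ can go far.

**Proposition 4** *There are an absolute constant $c>0$ and an MDP with $J(w)=\nabla_wJ(w)=0$ such that $J(w+\Delta)\le-cR\min\{\Delta^2,1\}$ for all $\Delta$. Thus, for $B<cR$, a rule that is $\delta$-safe for $-B$ and sees only $(j,g)=(0,0)$ chooses $|\Delta|\le\sqrt{B/(cR)}$ with probability at least $1-\delta$.*

A finite batch of trajectories can justify a much longer step. Call a batch *silent* if all its rewards are zero.

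**Theorem 5** *Let $q>1$ and $p=q/(q-1)$. Let $\Delta_q$ be the positive solution of*

$$p\,e^{2(p-1)\Delta}-(p-1)e^{2p\Delta}=\gamma^{2p}.$$

*Consider rules that see $N$ episodes collected at $w$.*

*(i) Let $N\ge(2/(\gamma b))^q\log(1/\delta)$ and $0\le\Delta\le\Delta_q$. The rule that moves by $\Delta$ after a silent batch, and otherwise stays at $w$, is $\delta$-safe for $-B$.*

*(ii) Fix $\gamma$ and $\Delta>\Delta_q$, and let $b\to0$ with $N=O(b^{-q})$. There is an MDP with zero rewards in which every rule that is $\delta$-safe for $-B$ raises $w$ by $\Delta$ or more with probability at most $\delta+o(1)$.*

The left side of the defining equation is $1-2p(p-1)\Delta^2+O(\Delta^3)$, so $\Delta_q\sim\sqrt{(q-1)(1-\gamma)}$ as $\gamma\to1$. The steps allowed on a plateau without rewards compare as follows.

| Guarantee | Information | Step |
|---|---|---|
| Papini et al. (2018) | exact gradient | at most $(1-\gamma)\sqrt{b/\gamma}$ |
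| From Yuan et al. (2022) | exact gradient | $\sqrt{(1-\gamma)b/2}$ |
| Theorem 3 | exact gradient | at least $\sqrt{(1-\gamma)b/\kappa}$ |
| Theorem 5 | order $b^{-q}$ episodes | $\Delta_q$, independent of $b$ |

## 4. Fine Tuning

In this section, we ask how quickly exploration can be increased when every policy along the way must stay within the budget.

We rescale actions so that the run starts at $w=0$. We also normalize the performance floor to $-B$, with $J(0)\ge0$. If the initial performance is known, this can be arranged by shifting all rewards by a constant, which at most doubles $R$. An algorithm chooses the parameter $w^t$ of episode $t$ from everything observed so far, possibly at random.

**Definition 6** *An algorithm is $\delta$-safe if, in every MDP with $J(0)\ge0$,*

$$\mathbb P\big(J(w^t)\ge-B\text{ for all }t\big)\ge1-\delta.$$

*Let $T_L$ be the number of episodes it runs before first choosing $w^t\ge L$. For a class $\mathcal C$ of MDPs, $T_L^*(\mathcal C)$ is the infimum of $\sup_{\mathcal C}\mathbb E\,T_L$ over all $\delta$-safe algorithms.*

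Speed is measured on $\mathcal C$, but safety is required in all MDPs. The learner is therefore never told that exploration is harmless.

Let $\mathcal C_{\rm all}$ contain the MDPs in which the target can be reached with some margin: $J(0)\ge0$ and $J\ge-B/2$ on $[0,L]$.

**Theorem 7** *There are absolute constants $b_0,c_1,c_2>0$ such that, for all $\gamma\in(0,1)$, $b\le b_0$, $\delta\le1/3$ and $L\ge5\sqrt{1-\gamma}$,*

$$c_1\frac{L\log(1/\delta)}{b^2\sqrt{1-\gamma}}\ \le\ T_L^*(\mathcal C_{\rm all})\ \le\ c_2\frac{L\log(1/\delta)}{b^2\sqrt{1-\gamma}}.$$

For comparison, fix $\gamma$ and $L$. The steps of Proposition 4 need order $b^{-1/2}$ updates to cross a plateau. Re-estimating the budget after each of them from a fresh batch of order $b^{-2}$ episodes costs $b^{-5/2}$ in total.

In many exploration problems a positive reward waits at a goal and nothing is paid elsewhere. Let $\mathcal C_+$ be the class of MDPs with nonnegative rewards. For $k,\Lambda>0$, let $y_k(\Lambda)$ be the positive solution of $y-k\log(1+y/k)=2\Lambda$, and set

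$$G(\Lambda)=\max_{k\in[1,\infty)}\gamma^{k-1}y_k(\Lambda).$$

Lemma 12 shows that $G(\Lambda)$ is within absolute factors of $\Lambda+\sqrt{\Lambda/(1-\gamma)}$.

**Theorem 8** *Fix $L>0$ and $\delta\in(0,1)$. As $b\to0$, uniformly in $\gamma\in(0,1)$,*

$$T_L^*(\mathcal C_+)=(1+o(1))\,\frac{L\log(1/\delta)}b\,G\Big(\log\frac1b\Big).$$

*In particular,*

$$\frac{b\,T_L^*(\mathcal C_+)}{L\log(1/\delta)}\sim\begin{cases}\sqrt{\dfrac{2\log(1/b)}{e(1-\gamma)}}&\text{if }(1-\gamma)\log(1/b)\to0,\\[2ex]2\log(1/b)&\text{if }(1-\gamma)\log(1/b)\to\infty.\end{cases}$$

The largest sustainable increase of $w$ per episode is thus asymptotically $b/\big(G(\log(1/b))\log(1/\delta)\big)$. No choice of batch sizes, estimators or randomization improves on it.

## 5. Algorithms

In this section, we give the algorithms behind the two upper bounds. Both are $\delta$-safe for every $b<1$, with no asymptotic approximation.

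### 5.1 STEP

STEP attains the rate of Theorem 7. It walks along a fixed grid whose spacing does not depend on the budget, and tests each point before moving there. Only the test of the first unsafe point matters for safety, so no union bound is needed. This is the classical idea of testing in a fixed sequence.

**Algorithm 1 (STEP)**

1. Set $w\leftarrow0$, $n\leftarrow\lceil128/b^2\rceil$ and $M\leftarrow\lceil\log_3(1/\delta)\rceil$.
2. Set $\Delta\leftarrow\min\{\sqrt{1-\gamma}/4,\ L-w\}$ and reset a counter to zero.
3. Run $n$ new episodes at $w$ and average $Y=\frac{1-\gamma}R\sum_h\gamma^hW_h(\Delta)r_h$ over them.
4. Add one to the counter if the average is at least $-3b/4$. Otherwise subtract one.
5. If the counter is below $M$, go to line 3. Otherwise set $w\leftarrow w+\Delta$ and, if $w<L$, go to line 2.

### 5.2 RAMP

RAMP attains the constant of Theorem 8. For a parameter $\varepsilon\in(0,1)$, let $\alpha_0=\varepsilon b$ and $\Lambda_0=\log(1/\alpha_0)$. Its step $\nu$ is the positive root of

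$$\nu A(\nu)=\frac{b-\alpha_0}{\log(1/\delta)+\alpha_0},\qquad A(\nu)=\Big(1+\frac1{\Lambda_0}\Big)G(\Lambda_0)+\frac\nu{(1-\gamma)\alpha_0}.\tag{3}$$

Theorem 8 uses $\varepsilon=(\log(1/b))^{-1/2}$.

**Algorithm 2 (RAMP)**

1. Run $\lceil\log(1/\delta)/\alpha_0\rceil$ episodes at $w=0$.
2. Run one episode at each of $w=\nu,2\nu,3\nu,\dots$
3. In either phase, stop changing $w$ as soon as a negative reward has been observed.

One may start with RAMP and continue with STEP after the first negative reward. The failure probabilities then add.

## 6. Conclusions

We replaced the sufficient conditions for safe variance updates with optimal ones. With exact gradients, the safe set is known exactly. With samples, we found the largest safe increase after a silent batch and the minimax speed of a whole run.

The results are worst-case statements for scalar actions and a fixed mean, so assumptions on the dynamics may allow faster exploration. The sharp constants in Theorems 5 and 8 refer to small budgets, and we ran no experiments. The exact constant in Theorem 7 remains open, as does the optimal way to interleave mean and variance updates.

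## Appendix A. Proofs

All the MDPs we construct are *recording* MDPs. Their state holds the time, the running sum of $(a_i-\boldsymbol v^T\boldsymbol\phi(s_i))^2$, and a register that is initially zero. The reward at step $h$ can then be any bounded function of $h$ and $X_h$. The register lets a reward be repeated at all later steps.

### A.1 Exact gradients

Let $f_k$ be the $\chi^2_k$ density and let $g_k(x)=xf_k(x)=(x/2)^{k/2}e^{-x/2}/\Gamma(k/2)$. Stirling's formula states that $\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^\vartheta$ with $\frac1{12x}-\frac1{360x^3}\le\vartheta\le\frac1{12x}$ for all $x>0$. Hence, for $k\ge1$,

$$g_k'(x)=\frac{k-x}2f_k(x),\qquad g_k(x)=\sqrt{\frac k{4\pi}}\,e^{-\vartheta_k}\Big(\frac xk\Big)^{k/2}e^{-(x-k)/2},\qquad\frac1{9k}\le\vartheta_k\le\frac1{6k}.\tag{4}$$

**Lemma 9** *Let $H_k(x)=(x-k)^2-2x$. Then $\mathbb E|H_k(\chi_k^2)|\le2\kappa k$, and the ratio of the two sides tends to one as $k\to\infty$.*

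**Proof** By (4), $H_kf_k=-2\big((x-k)g_k\big)'$, and $(x-k)g_k$ vanishes at $0$ and at $\infty$. The roots of $H_k$ are $x_\pm=ke^{\pm z}$, where $z>0$ and $\cosh z=1+1/k$. They satisfy $|x_\pm-k|=\sqrt{2k}\,e^{\pm z/2}$ and $x_\pm-k=1\pm k\sinh z$. Integrating over the three intervals of constant sign gives

$$\mathbb E|H_k|=4\sum_\pm|x_\pm-k|\,g_k(x_\pm)=2\kappa k\,e^{-\vartheta_k}\cosh t_k,\qquad t_k=\frac k2(z\cosh z-\sinh z).$$

We have $0\le z\cosh z-\sinh z\le\frac{2\sqrt2}3(\cosh z-1)^{3/2}$. Indeed, both expressions vanish at zero, and their derivatives satisfy $0\le z\sinh z\le2\sinh(z/2)\sinh z$. So $t_k^2\le2/(9k)$, and

$$1\le\cosh t_k\le e^{t_k^2/2}\le e^{1/(9k)}\le e^{\vartheta_k}.$$

Both claims follow, since $\vartheta_k\to0$. ■

**Lemma 10** *Let each $r_h\in[-R,R]$ be any function of the history through step $h$. Then $\nabla_wJ=\sum_h\gamma^h\mathbb E[S_hr_h]$. The remainder $E(\Delta)=J(w+\Delta)-J(w)-\Delta\nabla_wJ$ satisfies*

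$$|E(\Delta)|\le d^*\Delta^2,\qquad\lim_{\Delta\to0}\frac{E(\Delta)}{\Delta^2}=\frac12\sum_h\gamma^h\,\mathbb E[H_{h+1}(X_h)r_h].$$

**Proof** Differentiating in $\Delta$ gives $W_h'(0)=S_h$ and $W_h''(\Delta)=W_h(\Delta)H_{h+1}(e^{-2\Delta}X_h)$. Under the density $W_h(\Delta)$, the variable $e^{-2\Delta}X_h$ is $\chi^2_{h+1}$. So $\mathbb E|W_h''(\Delta)|=\mathbb E|H_{h+1}(X_h)|$ for every $\Delta$. Taylor's formula with integral remainder gives

$$\mathbb E|W_h(\Delta)-1-\Delta S_h|\le\tfrac12\Delta^2\,\mathbb E|H_{h+1}(X_h)|.$$

With (1), this proves the gradient formula and the bound. By Scheffé's lemma, $W_h''(\Delta)\to W_h''(0)$ in $L^1$ as $\Delta\to0$. Lemma 9 allows dominated convergence in $h$, which proves the limit. ■

**Proof of Theorem 2** In any MDP, put $\bar r_h(X_h)=\mathbb E[r_h\mid X_h]$. By (1) and Lemma 10,

$$\big(J(w),\ \nabla_wJ(w),\ J(w+\Delta)-J(w)\big)=\sum_h\gamma^h\,\mathbb E\big[\bar r_h(X_h)\,(1,\ S_h,\ W_h(\Delta)-1)\big].$$

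Conversely, a recording MDP realizes any measurable sequence with $|\bar r_h|\le R$. The set $\mathcal K\subset\mathbb R^3$ of attainable triples is therefore a linear image of a ball of $L^\infty$. The three kernels are integrable, so the map is weak-* continuous and $\mathcal K$ is compact and convex.

Let $\varphi(j,g)=\min\{y:(j,g,y)\in\mathcal K\}$, with $\min\emptyset=+\infty$. This function is proper, convex and lower semicontinuous. Its conjugate is

$$\max_{(j,g,y)\in\mathcal K}(\lambda_0j+\lambda_1g-y)=R\sum_h\gamma^h\,\mathbb E\big|\lambda_0+\lambda_1S_h-(W_h(\Delta)-1)\big|.$$

By the Fenchel–Moreau theorem, $\varphi$ equals its biconjugate, which is $\Phi$. ■

**Proof of Theorem 3** Lemma 10 shows that $d^*$ is valid. In the recording MDP with $r_h=-R\operatorname{sign}H_{h+1}(X_h)$, it gives $E(\Delta)/\Delta^2\to-d^*$. So no smaller constant is valid. The remaining claims follow from Lemma 9 and $\sum_h(h+1)\gamma^h=(1-\gamma)^{-2}$. ■

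**Proof of Proposition 4** Consider the intervals of $\chi_1^2$-probability $1/2$. The conditional mean is below $1$ on the leftmost one and above $1$ on the rightmost one. By continuity, it equals $1$ on some $[x_1,x_2]$ with $0<x_1<x_2<\infty$. Pay $r_0=R$ if $X_0\in[x_1,x_2]$, pay $r_0=-R$ otherwise, and pay nothing later.

Then $r_0$ is orthogonal to all affine functions of $X_0$, so $J(w)=\nabla_wJ(w)=0$. A strictly convex function lies below its secant through $x_1,x_2$ inside the interval and above it outside. Hence $\mathbb E[r_0F(X_0)]<0$ for every integrable, strictly convex $F$.

Taking $F=W_0(\Delta)$ gives $J(w+\Delta)<0$ for $\Delta\ne0$. Taking $F=H_1$ gives $\lim_{\Delta\to0}J(w+\Delta)/\Delta^2<0$. Finally, $J(w+\Delta)\to-R$ as $|\Delta|\to\infty$. The claim follows because $J(w+\Delta)/R$ is a continuous function of $\Delta$ alone. ■

### A.2 One batch

For a stopping time $\tau$ within an episode, write

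$$\alpha(w)=\mathbb P_w(\tau<\infty),\qquad\ell(w)=\mathbb E_w[\gamma^\tau]\le\alpha(w).$$

**Proof of Theorem 5** The bracket in (2) decreases strictly from $1$ to $-\infty$ for $\Delta\ge0$. So $\Delta_q$ is well defined, and for $\Delta\ge0$ we have $\gamma\|W_0(\Delta)\|_p\le1$ exactly when $\Delta\le\Delta_q$.

(i) Let $\tau$ be the time of the first nonzero reward. If $\alpha(w)>(\gamma b/2)^q$, the batch is silent with probability at most $e^{-N\alpha(w)}\le\delta$.

Suppose instead that $\alpha(w)\le(\gamma b/2)^q$. The process $(\gamma^{h+1}W_h(\Delta))^p$ is a nonnegative supermartingale with mean at most one. Optional stopping and Hölder's inequality give

$$\ell(w+\Delta)=\mathbb E_w[\gamma^\tau W_\tau(\Delta);\,\tau<\infty]\le\gamma^{-1}\alpha(w)^{1/q}\le b/2.$$

Also $\ell(w)\le b/2$. Since $|J|\le R\ell/(1-\gamma)$ at both points, the loss is at most $B$.

(ii) By (2), $\|W_0(\Delta)\|_{p'}$ increases continuously from $1$ to $\infty$ as $p'$ grows from $1$. So some $p'\in(1,p)$ satisfies $\mathbb E(\gamma W_0(\Delta))^{p'}=1$. Its conjugate exponent $q'$ exceeds $q$.

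Under the density $(\gamma W_0(\Delta))^{p'}$, the noise has law $\widetilde P=\mathcal N(0,\tilde\sigma^2)$, where $\tilde\sigma^{-2}=1-p'(1-e^{-2\Delta})$. In particular $\tilde\sigma^2>e^{2\Delta}$. Put

$$I=\mathrm{KL}\big(\widetilde P\,\|\,\mathcal N(0,1)\big)=p'\,\widetilde{\mathbb E}\log(\gamma W_0(\Delta))>0.$$

Then

$$\mathrm{KL}\big(\widetilde P\,\|\,\mathcal N(0,e^{2\Delta})\big)=I-\widetilde{\mathbb E}\log W_0(\Delta)=I/q'+\log\gamma.$$

We use Cramér's theorem (Dembo and Zeitouni, 1998) in the following form. For $\sigma<\tilde\sigma$, a sum of $k$ independent squared $\mathcal N(0,\sigma^2)$ variables exceeds $k\tilde\sigma^2$ with probability $\exp\big(-k\,\mathrm{KL}(\widetilde P\|\mathcal N(0,\sigma^2))+o(k)\big)$.

Fix $q''\in(q,q')$ and let $k=\lceil q''\log(1/b)/I\rceil$. Let $F$ be the event that the recorded sum over the first $k$ actions exceeds $e^{2w}k\tilde\sigma^2$. Then

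$$\mathbb P_w(F)=b^{q''+o(1)},\qquad\gamma^{k-1}\mathbb P_{w+\Delta}(F)=b^{q''/q'+o(1)}.$$

Consider the recording MDP that pays $-R$ from step $k-1$ onward on $F$, and nothing otherwise. The probability of $F$ increases with the variance. So, for small $b$, every step of at least $\Delta$ loses more than $B$, and a $\delta$-safe rule takes such a step with probability at most $\delta$. A batch from this MDP can be coupled to agree with a batch from the zero-reward recording MDP, except with probability at most $N\mathbb P_w(F)=o(1)$. ■

### A.3 A lower bound for whole runs

Write $D=\log(1/\delta)$. For an integer $k\ge1$, consider recording MDPs that draw $\zeta\in\{-1,0,1\}$ at step $k-1$ and pay $R\zeta$ from that step onward. We use two base MDPs, both with $J\equiv0$:

- the *quiet* MDP, in which $\zeta=0$, and for which we set $K(\eta)=-\log(1-\eta)$;
- the *noisy* MDP, in which $\zeta$ is a fair sign, and for which we set $K(\eta)=-\frac12\log(1-\eta^2)$.

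If rewards must be deterministic functions of the state and action, the payment can be delayed by one step. This multiplies performance by $\gamma$.

**Lemma 11** *Let $z>0$, $Q_0=\mathbb P(\chi_k^2>z)$ and $m=\mathbb E[\chi_k^2-k\mid\chi_k^2>z]$. Let $\varepsilon\in(0,1/2]$ and $\eta\in(0,1)$ satisfy $\gamma^{k-1}\eta Q_0(1-\varepsilon)>b$. In either base MDP, every $\delta$-safe algorithm has*

$$\mathbb E\,T_L\ge\frac{\big(mL-\log(1/\varepsilon)\big)D}{(1+2\varepsilon)\,Q_0K(\eta)}.$$

**Proof** We may assume that $\mathbb E\,T_L<\infty$ and that $u_0:=\log(1/\varepsilon)/m<L$. Integrating the first identity in (4) gives

$$\mathbb E[\chi_k^2-k;\ \chi_k^2>t]=2g_k(t).\tag{5}$$

Let $Q(x)=\mathbb P(\chi_k^2>ze^{2x})$. By (5), $-(\log Q)'(x)=\mathbb E[\chi_k^2-k\mid\chi_k^2>ze^{2x}]$, which is at least $m$ for $x\ge0$. Hence

$$Q(x)\le Q_0e^{-mx}\qquad(x\ge0).\tag{6}$$

*Alternatives.* For each $u\in[u_0,L]$ we define an MDP $\mathcal M_u$. Call an episode *wide* if the recorded sum over its first $k$ actions exceeds $ze^{2u}$. Under parameter $w$, this has probability $Q(u-w)$. By (6), $Q(u)\le\varepsilon Q_0\le1/2$. Put $\eta_u=\eta Q(u)/(1-Q(u))\le\eta$.

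In $\mathcal M_u$, the variable $\zeta$ has mean $-\eta$ in wide episodes and mean $\eta_u$ in the others. In the quiet case, its values lie in $\{-1,0\}$ and $\{0,1\}$ respectively. In the noisy case, they are $\pm1$. The performance $J_u$ of $\mathcal M_u$ satisfies

$$\frac{1-\gamma}RJ_u(w)=-\gamma^{k-1}\eta\,\frac{Q(u-w)-Q(u)}{1-Q(u)}.$$

So $J_u(0)=0$, and $J_u(w)<-B$ for every $w\ge u$. By safety, the event $\{T_u<\infty\}$ has probability at most $\delta$ in $\mathcal M_u$. It has probability one in the base MDP.

*Information.* The two MDPs differ only in the law of $\zeta$. The KL divergence of one base episode at $w$ from an episode of $\mathcal M_u$ is therefore at most

$$Q(u-w)K(\eta)+K(\eta_u)\le K(\eta)\big(Q(u-w)+2Q(u)\big).$$

The inequality holds because $K$ is convex and $K(0)=0$.

Apply the chain rule for KL divergence to the run stopped after $\min\{T_u,n\}$ episodes, together with the next choice of parameter. Apply data processing to the event $\{T_u\le n\}$, and let $n\to\infty$. With expectations taken in the base MDP, we obtain

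$$D\le K(\eta)\,\mathbb E\sum_{t=1}^{T_u}\big(Q(u-w^t)+2Q(u)\big)\le K(\eta)\,\mathbb E\sum_{t=1}^{T_L}\big(Q(u-w^t)\mathbf 1\{w^t<u\}+2Q(u)\big).$$

*Averaging.* Integrate over $u\in[u_0,L]$. By (6), each summand integrates to at most $(1+2\varepsilon)Q_0/m$, whatever the value of $w^t$. Thus

$$(L-u_0)D\le K(\eta)(1+2\varepsilon)\frac{Q_0}m\,\mathbb E\,T_L.\qquad■$$

Two further facts will be needed. First, $c_0:=\inf_k\mathbb P(\chi_k^2>k)$ is positive, by the central limit theorem. Second, (4) and (5) give, in the notation of Lemma 11,

$$Q_0m\ge0.4\sqrt k\,e^{-I_k(z-k)},\qquad I_k(y):=\tfrac12\big(y-k\log(1+y/k)\big).\tag{7}$$

### A.4 General tasks

**Proof of Theorem 7** *Lower bound.* The noisy MDP belongs to $\mathcal C_{\rm all}$. Apply Lemma 11 with

$$k=\lfloor1/(1-\gamma)\rfloor,\qquad z=k,\qquad\varepsilon=1/2,\qquad\eta=3eb/Q_0.$$

Its hypothesis holds because $\gamma^{k-1}\ge1/e$. For $b\le b_0:=c_0/(6e)$ we have $\eta\le1/2$, so $Q_0K(\eta)\le Q_0\eta^2\le9e^2b^2/c_0$. By (7), $m\ge0.4/\sqrt{2(1-\gamma)}$. Then $mL\ge2\log2$, so $mL-\log2\ge mL/2$. This proves the lower bound.

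*Upper bound.* Consider STEP. For $0\le\Delta\le\sqrt{1-\gamma}/4$ we have $(e^{2\Delta}-1)^2\le(2.6\Delta)^2\le(1-\gamma)/2$. By (2), the moment $V=\mathbb E\,W_0(\Delta)^2$ satisfies

$$1/V=\sqrt{1-(e^{2\Delta}-1)^2}\ge(1+\gamma)/2.$$

By (1) and Jensen's inequality,

$$\mathbb E\,Y=\frac{1-\gamma}RJ(w+\Delta),\qquad\mathbb E\,Y^2\le(1-\gamma)\sum_h\gamma^hV^{h+1}=\frac{1-\gamma}{1/V-\gamma}\le2.$$

By Chebyshev's inequality, each average deviates from its mean by $b/4$ or more with probability at most $1/4$.

A violation of safety requires accepting the first grid point with $J<-B$. While that point is tested, the counter is a random walk that moves up with probability at most $1/4$. It ever reaches $M$ with probability at most $3^{-M}\le\delta$. So STEP is $\delta$-safe.

In $\mathcal C_{\rm all}$, every counter has drift at least $1/2$, so it reaches $M$ after at most $2M$ rounds on average. Therefore $\mathbb E\,T_L\le2Mn\lceil4L/\sqrt{1-\gamma}\rceil$, which has the stated order. ■

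### A.5 Tasks without penalties

For $\lambda\in(0,1/2)$, let $\psi(\lambda)=\log\mathbb E\,e^{\lambda(\xi_0^2-1)}=-\lambda-\frac12\log(1-2\lambda)$. For $y>0$, the maximum of $\lambda y-k\psi(\lambda)$ is $I_k(y)$, attained at $\lambda=y/(2(k+y))$. Since $I_k(y_k(\Lambda))=\Lambda$,

$$y_k(\Lambda)=\min_{0<\lambda<1/2}\frac{\Lambda+k\psi(\lambda)}\lambda.\tag{8}$$

So $y_k(\Lambda)$ increases in both arguments and is concave in $k$. It also satisfies $y_k(c\Lambda)\ge c\,y_k(\Lambda)$ for $0<c\le1$. It is smooth by the implicit function theorem. The power series of $\psi$ gives $\lambda^2\le\psi(\lambda)\le\lambda^2/(1-2\lambda)$, where the upper bound is the one used by Laurent and Massart (2000). Substituting in (8),

$$\max\{2\Lambda,\ 2\sqrt{k\Lambda}\}\le y_k(\Lambda)\le2\Lambda+2\sqrt{k\Lambda}.\tag{9}$$

**Lemma 12** *For every $\Lambda>0$,*

$$\max\Big\{2\Lambda,\ \frac2e\sqrt{\frac\Lambda{1-\gamma}}\Big\}\le G(\Lambda)\le2\Lambda+2\sqrt{\frac\Lambda{1-\gamma}}.$$

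*A maximizer $k^*$ in the definition of $G$ satisfies $\gamma^{k^*-1}\ge1/e$. Moreover, there is a single $\lambda\in(0,1/2)$ such that*

$$\gamma^{k-1}\,\frac{\Lambda+k\psi(\lambda)}\lambda\le G(\Lambda)\qquad\text{for all }k\ge1.\tag{10}$$

**Proof** For the lower bounds, take $k=1$ and $k=1/(1-\gamma)$ in (9). For the upper bound, use (9) and $k\gamma^{k-1}\le1/(1-\gamma)$.

Let $\lambda$ attain (8) at $k^*$. The line $k\mapsto(\Lambda+k\psi(\lambda))/\lambda$ is tangent to $y_k(\Lambda)$ at $k^*$. So the left side of (10) has the same value and derivative at $k^*$ as $\gamma^{k-1}y_k(\Lambda)$. It is log-concave in $k$, hence it too is maximized over $[1,\infty)$ at $k^*$. This proves (10).

If $k^*>1$, that derivative vanishes, so $\log(1/\gamma)=\psi(\lambda)/(\Lambda+k^*\psi(\lambda))<1/k^*$. Thus $\gamma^{k^*-1}\ge1/e$, which also holds when $k^*=1$. ■

The next lemma is the key step. It shows that the discounted cost of an event can grow with $w$ only at a rate controlled by the probability of observing that event.

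**Lemma 13** *For every stopping time $\tau$, every $w$, and all $\nu,\Lambda>0$,*

$$\ell(w+\nu)-\ell(w)\le\nu\,G(\Lambda)\Big(\alpha(w)+\frac{e^{-\Lambda}}\Lambda\Big)+\frac{\nu^2}{1-\gamma}.$$

**Proof** The function $\ell$ is the performance for the rewards $\mathbf 1\{\tau=h\}$. So Lemma 10 gives $\ell'(w)=\mathbb E_w[\gamma^\tau S_\tau;\,\tau<\infty]$. It is also the performance for the rewards $(1-\gamma)\mathbf 1\{\tau\le h\}$. So Lemma 10 and Theorem 3, with $R=1-\gamma$, give

$$\ell(w+\nu)-\ell(w)\le\nu\ell'(w)+\frac{\nu^2}{1-\gamma}.$$

Take $\lambda$ from Lemma 12 and put $Z_h=\lambda S_h-(h+1)\psi(\lambda)$. Then $e^{Z_h}$ is a martingale with mean one, so $\mathbb E_w[e^{Z_\tau};\,\tau<\infty]\le1$. On $\{\tau<\infty\}$, inequality (10) gives

$$\gamma^\tau S_\tau=\gamma^\tau\,\frac{\Lambda+(\tau+1)\psi(\lambda)}\lambda+\gamma^\tau\,\frac{Z_\tau-\Lambda}\lambda\le G(\Lambda)+\frac{e^{Z_\tau-\Lambda}}\lambda.$$

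Therefore $\ell'(w)\le G(\Lambda)\alpha(w)+e^{-\Lambda}/\lambda$. Finally, (10) at $k=1$ gives $1/\lambda\le G(\Lambda)/\Lambda$. ■

**Proof of Theorem 8** Let $\Lambda=\log(1/b)$ and $G=G(\Lambda)$. All error terms below are uniform in $\gamma$.

*Safety of RAMP.* Take any MDP with $J(0)\ge0$, and let $\tau$ be the time of the first negative reward. Then $J(w)\ge-R\ell(w)/(1-\gamma)$. If $\alpha(0)\ge\alpha_0$, RAMP leaves $w=0$ with probability at most $\delta$.

Suppose instead that $\alpha(0)<\alpha_0$. Let $n$ be the first index with $J(n\nu)<-B$. If there is none, the run is safe. Otherwise $\ell(n\nu)>b$. Let $j<n$ be the last index with $\alpha(j\nu)<\alpha_0$, so that $\ell(j\nu)<\alpha_0$. Lemma 13, applied with $\Lambda_0$, gives

$$\ell((i+1)\nu)-\ell(i\nu)\le\nu A(\nu)\max\{\alpha(i\nu),\alpha_0\}.$$

Summing over $j\le i<n$,

$$b-\alpha_0<\nu A(\nu)\Big(\alpha_0+\sum_{j<i<n}\alpha(i\nu)\Big).$$

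By (3), the last sum exceeds $D$. To reach $n\nu$, RAMP must see no negative reward in any of the corresponding episodes. This has probability $\prod_{j<i<n}(1-\alpha(i\nu))\le e^{-D}=\delta$.

*Speed of RAMP.* Take $\varepsilon=\Lambda^{-1/2}$. Then $\Lambda_0=\Lambda+\frac12\log\Lambda$, so $G\le G(\Lambda_0)\le(\Lambda_0/\Lambda)G=(1+o(1))G$. By (3), $\nu\le b/(DG)$. Lemma 12 then gives

$$\frac\nu{(1-\gamma)\alpha_0}\le\frac{\sqrt\Lambda}{(1-\gamma)DG}\le\frac{e^2}{4D\sqrt\Lambda}\,G=o(G).$$

So $A(\nu)=(1+o(1))G$ and $\nu=(1-o(1))\,b/(DG)$. In $\mathcal C_+$, RAMP is never interrupted. Since $G\ge2\Lambda$,

$$T_L\le\Big\lceil\frac{D\sqrt\Lambda}b\Big\rceil+\frac L\nu=(1+o(1))\frac{LDG}b.$$

*Lower bound.* The quiet MDP belongs to $\mathcal C_+$. Apply Lemma 11 with $k=\lfloor k^*\rfloor$, with $\varepsilon=\eta=1/\Lambda$, and with $z$ chosen so that

$$Q_0=\frac{(1+2\varepsilon)b}{\eta\gamma^{k-1}}.$$

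Since $1/e\le\gamma^{k-1}\le1$, we have $\Lambda_1:=\log(1/Q_0)=\Lambda-\log\Lambda-O(1)$. For small $b$ the hypothesis of the lemma holds. Also $Q_0<c_0$, which forces $z>k$. As $K(\eta)\sim\eta$, the lemma gives

$$\mathbb E\,T_L\ge(1-o(1))\,\gamma^{k-1}(mL-\log\Lambda)\,\frac Db.\tag{11}$$

It remains to bound $m$ from below. By Jensen's inequality, $e^{\lambda m}\le e^{k\psi(\lambda)}/Q_0$ for every $\lambda\in(0,1/2)$. So (8) and (9) give $m\le y_k(\Lambda_1)\le4\sqrt k\,\Lambda_1$. Inserting this in (7),

$$I_k(z-k)\ge\Lambda_1-\log(10\Lambda_1)=(1-o(1))\Lambda.$$

Hence $m\ge z-k\ge(1-o(1))\,y_k(\Lambda)$.

By (9), $y_k(\Lambda)\to2\Lambda$ as $k\downarrow0$. Concavity in $k$ therefore gives

$$y_{k^*}(\Lambda)-y_k(\Lambda)\le y_1(\Lambda)-2\Lambda\le2\sqrt\Lambda=o\big(y_{k^*}(\Lambda)\big).$$

Since $\gamma^{k-1}\ge\gamma^{k^*-1}$, we get $\gamma^{k-1}m\ge(1-o(1))G$. As $\log\Lambda=o(G)$, inequality (11) becomes $\mathbb E\,T_L\ge(1-o(1))LDG/b$.

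*The two regimes.* If $(1-\gamma)\Lambda\to\infty$, Lemma 12 gives $G\sim2\Lambda$. If $(1-\gamma)\Lambda\to0$, then $\gamma\to1$ and $\Lambda=o\big(\sqrt{\Lambda/(1-\gamma)}\big)$. In that case (9) gives

$$G\sim2\sqrt\Lambda\,\max_{k\ge1}\gamma^{k-1}\sqrt k\sim\sqrt{\frac{2\Lambda}{e(1-\gamma)}}.\qquad■$$
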